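# Cerami Sequences for Continuous and for Differentiable Functionals

Claude

*Autonomous unpublished manuscript*

Schechter proved that a $C^1$ functional $G$ separating two linking sets has a Cerami sequence at the minimax level, provided that this level is finite. We show that in an infinite-dimensional Banach space it suffices that $G$ be continuous, if $\|G'\|$ is replaced by the smaller of the weak slopes of $G$ and $-G$. Neither slope would do by itself. We deduce that, in such spaces, Schechter's conclusion holds unchanged for every Fréchet differentiable $G$, however discontinuous $G'$ may be. It fails for continuous Gâteaux differentiable functionals. The main tool is a deformation theorem that produces homeomorphisms without solving a differential equation.

## 1. Introduction

Let $G$ be a functional on a Banach space $E$, and let $A,B\subset E$ satisfy

$$a_0:=\sup_A G\le b_0:=\inf_B G. \tag{1.1}$$

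Suppose that $A$ links $B$ in the sense of Schechter and Tintarev [20], and that the associated minimax value $a$ is finite. For $G\in C^1$, Schechter [19, Theorem 2.2] obtained a sequence with

$$G(u_k)\to a,\qquad \frac{\|G'(u_k)\|}{\psi(\|u_k\|)}\to 0, \tag{1.2}$$

where $\psi$ is any positive, nonincreasing, locally Lipschitz function with $\int_0^\infty\psi=\infty$. The choice $\psi(r)=1/(1+r)$ gives a sequence of the kind introduced by Cerami [3]. Our purpose is to remove the hypothesis $G\in C^1$.

This notion of linking is defined by homeomorphisms, and in [19] they come from a pseudo-gradient flow. Such a flow needs directions of descent that work throughout a neighborhood of each point. These exist for locally Lipschitz functionals (Chang [4]), and for continuous functionals whose Gâteaux derivative is norm-to-weak\* continuous (Ghoussoub and Preiss [11]). They need not exist when $G$ is merely differentiable.

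For continuous functionals there is the theory of the weak slope $|dG|$, due to Degiovanni and Marzocchi [8] and Corvellec, Degiovanni and Marzocchi [7], with parallel work by Katriel [13] and by Ioffe and Schwartzman [12]. Corvellec [6] incorporated weights in it. Two obstacles separate that theory from (1.2). First, its deformations are not homeomorphisms, so it treats sets that are linked with respect to homotopies. This restriction matters: Schechter's theorem is false for $|dG|$ (Example 4.1). Second, for differentiable $G$ the standard comparison is $|dG|\le\|G'\|$ (cf. [16, Section 2]), which is the wrong direction.

We overcome the first obstacle, when $\dim E=\infty$, by combining a descending homotopy with an ascending one to form an isotopy. We overcome the second by an induction on the dimension of the sets to be deformed. To our knowledge, the resulting Theorems 2.2 and 2.3 are new. They do not cover finite-dimensional $E$, and we leave that case open.

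Sections 2 and 3 contain the statements, and Section 4 shows their limits. The proofs occupy Sections 5–7.

## 2. Linking

Following [19, 20], let $\Phi$ consist of the continuous maps $\Gamma:E\times[0,1]\to E$, written $\Gamma(t)u$, with these properties:

1. $\Gamma(0)$ is the identity.
2. For $t<1$, $\Gamma(t)$ is a homeomorphism onto $E$, and $\Gamma(t)^{-1}u$ is continuous on $E\times[0,1)$.
3. $\Gamma(1)$ is constant, and $\Gamma(t)\to\Gamma(1)$ uniformly on bounded sets as $t\to1$.
4. For $t_0<1$, both $\Gamma(t)u$ and $\Gamma(t)^{-1}u$ stay bounded when $t\le t_0$ and $u$ ranges over a bounded set.

**Definition 2.1.** The set $A$ *links* $B$ if they are disjoint and every $\Gamma\in\Phi$ satisfies $\Gamma(t)A\cap B\ne\emptyset$ for some $t\in(0,1]$.

We put

$$a:=\inf_{\Gamma\in\Phi}\ \sup_{0\le s\le1,\ u\in A}G(\Gamma(s)u).$$

Then $a_0\le a$, and $b_0\le a$ when $A$ links $B$.

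Let $G$ be continuous on a metric space $(X,d)$. Its *weak slope* $|dG|(u)$ is the supremum of those $\sigma\ge0$ for which there are a neighborhood $V$ of $u$, a $\delta>0$ and a continuous $H:V\times[0,\delta]\to X$ with

$$d(H(v,t),v)\le t,\qquad G(H(v,t))\le G(v)-\sigma t.$$

On $E$, with the norm metric, we define

$$m_G(u):=\min\{|dG|(u),\ |d(-G)|(u)\}.$$

This function is lower semicontinuous, and it equals $\|G'(u)\|$ when $G\in C^1$ (cf. [8]).

Throughout, $\psi$ is a positive continuous function on $[0,\infty)$ with $\int_0^\infty\psi=\infty$. It need not be monotone. We write $d_\psi(u,v)$ for the infimum of $\int\psi(\|\gamma\|)\|\gamma'\|\,dt$ over polygonal paths $\gamma$ from $u$ to $v$.

**Theorem 2.2.** *Let $E$ be an infinite-dimensional Banach space and let $G:E\to\mathbb R$ be continuous. Assume that $A$ links $B$, that (1.1) holds, and that $a$ is finite. Then there is a sequence $\{u_k\}\subset E$ such that*

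$$G(u_k)\to a,\qquad \frac{m_G(u_k)}{\psi(\|u_k\|)}\to0. \tag{2.1}$$

*If $a=b_0$, it can be chosen so that also $d_\psi(u_k,B)\to0$.*

As in [19], the sets need not be bounded or closed, and their distance may be zero. Location statements like the last one are familiar for smoother functionals [10, 11]. If the sequence has a convergent subsequence, its limit is a critical point of $G$ or of $-G$, in the sense of the weak slope, at the level $a$.

**Theorem 2.3.** *Under the hypotheses of Theorem 2.2, suppose that $G$ is Fréchet differentiable at every point. Then there is a sequence satisfying (1.2), with $d_\psi(u_k,B)\to0$ if $a=b_0$. In particular, there is a sequence such that*

$$G(u_k)\to a,\qquad (1+\|u_k\|)\,G'(u_k)\to0.$$

*More generally, let $G=G_1+G_2$, with $G_1$ Fréchet differentiable and $G_2$ locally Lipschitz. Then Theorem 2.2 holds with $m_G$ replaced by*

$$\nu_G(u):=\min\{\|G_1'(u)+\xi\|:\xi\in\partial G_2(u)\},$$

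*where $\partial$ denotes Clarke's generalized gradient [5].*

The passage from one theorem to the other rests on the following fact, which holds in every dimension.

**Proposition 2.4.** *Let $G=G_1+G_2$ be as above, on any Banach space. If $\nu_G>\lambda>0$ on an open set $U$, then $m_G\ge\lambda$ on $U$.*

*Proof of Theorem 2.3.* Take $\{u_k\}$ from Theorem 2.2. By Proposition 2.4, every neighborhood of $u_k$ contains a point $v_k$ with

$$\nu_G(v_k)\le m_G(u_k)+\psi(\|u_k\|)/k.$$

Choose $v_k$ so close to $u_k$ that $|G(v_k)-G(u_k)|<1/k$, $d_\psi(v_k,u_k)<1/k$ and $\psi(\|v_k\|)>\psi(\|u_k\|)/2$. The sequence $\{v_k\}$ has the required properties. □

## 3. A weaker separation condition

Schechter [18, 19] also obtained points of small gradient when (1.1) fails; see [6] for a metric version. Here is a result of that type in our setting. Its hypothesis (3.1) holds, for instance, if $a_0-b_0<d_\psi(A,B)$.

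**Theorem 3.1.** *Let $\dim E=\infty$, let $G$ be continuous, and let $A$ link $B$. Assume that $b_0>-\infty$, $a<\infty$ and*

$$\kappa:=\inf_{u\in A,\ v\in B}\{G(v)-G(u)+d_\psi(u,v)\}>0. \tag{3.1}$$

*Then for each $\delta>0$ there is a $u\in E$ with*

$$b_0-\delta<G(u)<a+\delta,\qquad m_G(u)<\psi(\|u\|).$$

*If $G$ is Fréchet differentiable, $m_G(u)$ may be replaced by $\|G'(u)\|$.*

## 4. Some examples

In this section $\dim E=\infty$. The map $\Gamma(t)u=(1-t)u$ shows that $a$ is finite in each example.

By Dugundji's theorem [9], there is a continuous map $q$ of $E$ into its unit sphere with $q(u)=u/\|u\|$ for $\|u\|\ge1$. Put $H(u,t)=(\|u\|+t)q(u/t)$ for $t>0$ and $H(u,0)=u$. Then

$$\|H(u,t)-u\|\le3t,\qquad \|H(u,t)\|=\|u\|+t. \tag{4.1}$$

**Example 4.1.** *In Theorem 2.2, $m_G$ cannot be replaced by $|dG|$ or by $|d(-G)|$.*

Let $A$ be the unit sphere and $B=\{0\}$. If the path $\Gamma(t)^{-1}0$, $t<1$, avoids $A$, it remains in the unit ball, and property 3 gives $\Gamma(1)E=\{0\}$. Thus $A$ links $B$. The functional $G(u)=-\|u\|$ satisfies (1.1), but $|dG|\ge1/3$ everywhere by (4.1).

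Next write $E=\mathbb R\times E_1$, and take $G(s,v)=\|v\|-|s|$, $A=\{(\pm1,0)\}$ and $B=\{s=0\}$. The hypotheses again hold. Applying (4.1) in $E_1$ gives $|d(-G)|\ge1/3$ everywhere.

**Example 4.2.** *Theorem 2.3 fails for continuous Gâteaux differentiable functionals.*

Choose a smooth $\varphi:\mathbb R\to[-1,1]$ with $\varphi=1$ outside $(1,3)$, $\varphi(2)=-1$ and $|\varphi|+|\varphi'|>0$. On $E=\mathbb R^2\times E_1$, set

$$G(x,y,v)=\begin{cases}y\,\varphi(x/y^2),&y>0,\\ y,&y\le0.\end{cases}$$

This functional is continuous, and it is smooth where $(x,y)\ne(0,0)$. It equals $y$ outside $D=\{y>0,\ y^2<x<3y^2\}$. A line through $(0,0,v)$ avoids $D$ near that point. Hence $G$ is Gâteaux differentiable everywhere, and $G_y=1$ outside $D$. In $D$, with $s=x/y^2$,

$$\varphi'(s)=yG_x,\qquad \varphi(s)=G_y+2syG_x.$$

Therefore $(1+\|u\|)\|G'(u)\|$ has a positive lower bound on $E$, and there is no Cerami sequence at any level.

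However, $B=\partial D$ separates the two points of $A=\{(2,1,0),(0,-1,0)\}$, so $A$ links $B$. Moreover, $G=-1$ on $A$ and $G\ge0$ on $B$.

## 5. Homotopies and isotopies

An *isotopy* is a family of homeomorphisms $h_t$, $0\le t\le1$, of a space onto itself, with $h_0$ the identity and with $h_tu$ and $h_t^{-1}u$ jointly continuous. We will often need a positive parameter to be sufficiently small, or sufficiently large. Whenever this can be arranged locally with constants, a partition of unity provides a continuous global choice.

We write $d=d_\psi$. The use of this metric follows [6, 10]. With $\Psi(r)=\int_0^r\psi$, we have

$$|\Psi(\|u\|)-\Psi(\|v\|)|\le d(u,v),\qquad d(0,u)\le\Psi(\|u\|).$$

Thus $d$ and the norm have the same bounded sets. On a bounded set they are equivalent, and $d(v,w)/\|v-w\|\to\psi(\|u\|)$ as $v,w\to u$. It follows that $d$ is complete and induces the topology of $E$, and that the weak slope of $f$ with respect to $d$ is $|df|(u)/\psi(\|u\|)$.

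For a continuous $f:E\to\mathbb R$, put

$$c(u,v)=f(v)-f(u)+d(u,v),\qquad \rho(u,v)=\max\{d(u,v),|f(u)-f(v)|\}.$$

The metric $\rho$ also induces the topology of $E$. Moreover, $c(u,w)\le c(u,v)+c(v,w)$ and $c\le2\rho$.

**Theorem 5.1.** *Let $\dim E=\infty$, and let $r:E\to[0,\infty)$ be 1-Lipschitz with respect to $\rho$. Assume that on $\Omega=\{r>0\}$ we have $m_f(u)>\psi(\|u\|)$, and that $f(\Omega)$ lies in an interval of length $L<\infty$. Then for each $\eta>0$ there is an isotopy $h$ of $E$ such that, for all $u$ and $t$,*

$$c(u,h_tu)\le\eta,\qquad f(h_1u)\le f(u)-\tfrac12r(u)+\eta,\qquad d(u,h_tu)\le2L+\eta. \tag{5.1}$$

The proof uses the following published results.

**(A)** [7, Theorem 2.8] If $f$ is continuous on a metric space $X$ and $|df|>1$ on $X$, there are continuous maps $H:X\times[0,\infty)\to X$ and $\tau:X\to(0,\infty)$ such that $d(H(u,t),u)\le t$ for all $t$, and $f(H(u,t))\le f(u)-t$ for $t\le\tau(u)$.

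**(B)** [23] Infinite-dimensional Fréchet spaces of the same density are homeomorphic.

**(C)** [15] (see also [2]) The unit sphere of an infinite-dimensional normed space is homeomorphic to a closed hyperplane of that space.

**(D)** [1, 21] (see also [17, Chapter 2]) If a Banach space $E$ is homeomorphic to $E^{\mathbb N}$, then for every open cover $\mathcal U$ of $E$ there is a homeomorphism $\Theta$ of $E\times E$ onto $E$ such that $\Theta(x,y)$ and $x$ always lie in a common member of $\mathcal U$.

**Lemma 5.2.** *Under the hypotheses of Theorem 5.1, for each $\eta>0$ there is a homotopy $P_s:E\to E$, $0\le s\le1$, with $P_0$ the identity, such that for all $x$ and $s\le s'$,*

$$c(P_sx,P_{s'}x)\le2\eta,\qquad |f(P_sx)-f(P_{s'}x)|\le L,\qquad d(x,P_sx)\le L,$$

$$f(P_1x)\le f(x)-r(x)+\eta.$$

*Proof.* Apply (A) to $(\Omega,d)$. Decrease $\tau$, keeping it positive and continuous, so that

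$$\rho(H(u,t),u)\le\min\{\eta,r(u)\}\qquad\text{for }t\le\tau(u).$$

For $0\le s\le1$, put $p_su=H(u,s\tau(u))$ on $\Omega$ and $p_su=u$ elsewhere. This map is jointly continuous, since $r$ vanishes on $\partial\Omega$. It preserves $\Omega$, and $c(u,p_su)\le0$.

Let $p=p_1$, and let $R_{n+s}=p_s\circ p^n$ for integers $n\ge0$. If $t\le t'$ and $n$ is the integer part of $t$, then $c(R_nx,R_{t'}x)\le0$. Hence

$$c(R_tx,R_{t'}x)\le c(R_tx,R_nx)\le2\eta.$$

Let $x\in\Omega$. We have $d(p^nx,p^{n+1}x)\le f(p^nx)-f(p^{n+1}x)$, and $f$ is bounded on $\Omega$. Thus $p^nx$ converges to a point $y$. Since $\tau(p^nx)\le f(p^nx)-f(p^{n+1}x)\to0$, we have $y\notin\Omega$. Since $c(x,y)\le0$,

$$r(x)\le\rho(x,y)=f(x)-f(y).$$

Consequently, for every $x\in E$ there is an $n$ with $f(p^nx)<f(x)-r(x)+\eta$. This inequality persists near $x$, and it persists if $p^n$ is replaced by $R_t$ with $t\ge n$. So it holds for $R_{T(x)}x$, where $T\ge0$ is a suitable continuous function.

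Put $P_sx=R_{sT(x)}x$. The bounds by $L$ hold because each track is constant or lies in $\Omega$, and $c(x,P_sx)\le0$. □

The next lemma is the only place where we need $\dim E=\infty$. It combines Klee's device of moving along a graph in a product [14] with an analogue of Stallings' stretching between dual skeleta [22].

**Lemma 5.3.** *Let $\dim E=\infty$. Let $P,Q$ be homotopies of $E$ starting at the identity, with $d(x,P_sx)$ and $d(x,Q_sx)$ bounded. Fix $\eta>0$, and write $u\approx u'$ if $\rho(u,u')\le2\eta$. Then there is an isotopy $h$ of $E$ such that for each $u$ and $t$ some $v\in E$ satisfies:*

*(i) $v\approx P_sx$ and $h_tu\approx P_{s'}x$ for some $x\in E$ and $s\le s'$;*

*(ii) $v\approx Q_\sigma x'$ and $u\approx Q_{\sigma'}x'$ for some $x'\in E$ and $\sigma\le\sigma'$;*

*(iii) if $t=1$, then $h_1u\approx P_1v$ or $u\approx Q_1v$.*

*Proof.* Let $Y=E\times\mathbb R$ and $S=Y\cup\{\infty\}$, where the neighborhoods of $\infty$ are the complements of bounded subsets of $Y$. The map

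$$\omega\mapsto\frac{(2\omega,\ \|\omega\|^2-1)}{\|\omega\|^2+1},\qquad \infty\mapsto(0,1),$$

identifies $S$ with the unit sphere of $Y\oplus_2\mathbb R$. By (B) and (C), the spaces $S$, $E$ and $E^{\mathbb N}$ are homeomorphic. Let $Z=E\times S$, with projection $\pi:Z\to E$. By (D), there is a homeomorphism $\Theta$ of $Z$ onto $E$ with

$$\rho(\Theta\zeta,\pi\zeta)\le\eta,\qquad\zeta\in Z. \tag{5.2}$$

We first realize $P$ by an isotopy of $Z$. Put $P_s=P_0$ for $s<0$ and $P_s=P_1$ for $s>1$. Choose a continuous $b:E\to(0,1]$ such that $\rho(P_sx+w,P_sx)\le\eta$ for all $s$ whenever $\|w\|\le b(x)$. For $(z,y,s)\in E\times E\times\mathbb R=E\times Y$, introduce the coordinates

$$x=z+y,\qquad w=z-P_sx,\qquad s.$$

This change of coordinates is a homeomorphism, with inverse $z=P_sx+w$, $y=x-z$. In the new coordinates, define

$$g_t(x,w,s)=\Big(x,\ w,\ s+t\Big(1-\frac{\|w\|}{b(x)}\Big)_+\Big(1-\frac{|s|}2\Big)_+\Big).$$

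The last component is piecewise linear in $s$, with slopes in $[1/2,3/2]$. Hence $g$ is an isotopy of $E\times Y$. It is supported in $M=\{\|w\|\le b(x),\ |s|\le2\}$.

On $M$, a bound for $z$ gives a bound for $P_sx$, hence for $x$, and hence for $(y,s)$. Thus each point $(z,\infty)$ has a neighborhood disjoint from $M$, and $g$ extends by the identity to an isotopy of $Z$. For all $\zeta$ and $t$, there are $x$ and $s\le s'$ with

$$\rho(\pi\zeta,P_sx)\le\eta,\qquad \rho(\pi g_t\zeta,P_{s'}x)\le\eta. \tag{5.3}$$

(If $\zeta\notin M$, take $x=\pi\zeta$ and $s=s'=0$.) Also, $\pi g_1(z,0)=P_1z$, where $0$ is the origin of $Y$.

Make the same construction for $Q$, and conjugate it by the inversion $\omega\mapsto\omega/\|\omega\|^2$ of $S$. This gives an isotopy $\tilde g$ of $Z$ that satisfies (5.3) with $Q$ in place of $P$, and for which $\pi\tilde g_1(z,\infty)=Q_1z$.

By continuity, there is a continuous $\mu:E\to(0,1]$ such that

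$$\begin{aligned}\rho(\pi g_1(z,\omega),P_1z)&\le\eta&&\text{if }\|\omega\|\le\mu(z),\\ \rho(\pi\tilde g_1(z,\omega),Q_1z)&\le\eta&&\text{if }1/\mu(z)\le\|\omega\|\le\infty.\end{aligned} \tag{5.4}$$

The maps $\theta_t(z,\omega)=(z,\mu(z)^{2t}\omega)$, which fix $E\times\{\infty\}$, form an isotopy of $Z$. Set

$$h_t=\Theta\circ g_t\circ\theta_t\circ\tilde g_t^{-1}\circ\Theta^{-1}.$$

Given $u$ and $t$, let $\zeta=(v,\omega)=\tilde g_t^{-1}\Theta^{-1}u$. Then

$$u=\Theta\tilde g_t\zeta,\qquad h_tu=\Theta g_t\theta_t\zeta,\qquad \pi\theta_t\zeta=\pi\zeta=v.$$

Thus (i) and (ii) follow from (5.2) and (5.3). Finally, either $\|\omega\|\ge1/\mu(v)$ or $\|\mu(v)^2\omega\|\le\mu(v)$. Hence (iii) follows from (5.2) and (5.4). □

*Proof of Theorem 5.1.* Let $P$ and $Q$ be given by Lemma 5.2 for $f$ and $-f$, respectively. In particular,

$$c(Q_{\sigma'}x,Q_\sigma x)\le2\eta\quad(\sigma\le\sigma'),\qquad f(Q_1x)\ge f(x)+r(x)-\eta.$$

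Take $h$, and the point $v$ belonging to $(u,t)$, from Lemma 5.3. By (i) and (ii),

$$c(u,v)\le10\eta,\qquad c(v,h_tu)\le10\eta,\qquad f(u)-f(h_tu)\le2L+8\eta.$$

Hence $c(u,h_tu)\le20\eta$ and $d(u,h_tu)\le2L+28\eta$.

For $t=1$, put $D_1=f(u)-f(v)$ and $D_2=f(v)-f(h_1u)$. Both are at least $-10\eta$, and $\rho(u,v)\le D_1+20\eta$. By (iii), $r(v)\le\max\{D_1,D_2\}+3\eta$. Therefore

$$r(u)\le\max\{D_1,D_2\}+D_1+23\eta\le2(D_1+D_2)+43\eta.$$

Replacing $\eta$ by $\eta/50$ gives (5.1). □

## 6. Cerami sequences

Let $h$ be an isotopy of $E$ with $d(u,h_tu)$ bounded, and let $\Gamma\in\Phi$. Then

$$(h*\Gamma)(t)=\begin{cases}h_{2t},&0\le t\le\frac12,\\ h_1\circ\Gamma(2t-1),&\frac12\le t\le1,\end{cases}$$

belongs to $\Phi$. Indeed, property 4 holds because $h_t$ and $h_t^{-1}$ move points a bounded $d$-distance. Property 3 holds because $h_1$ is continuous at the point $\Gamma(1)E$.

*Proof of Theorem 2.2.* Put $f=G-a$, and suppose that the theorem fails. After multiplying $\psi$ by a small constant, we can find $\delta>0$ such that $m_f(u)>\psi(\|u\|)$ at all points $u$ satisfying $|f(u)|<\delta$ and, in case $a=b_0$, also $d(u,B)<\delta$.

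*Case 1: $a>b_0$.* We may assume that $\delta<a-a_0$. Apply Theorem 5.1 with $r=(\delta-|f|)_+$ and $\eta=\delta/10$. On $A$ we have $f(h_tu)\le-\delta+\eta$.

We claim that $f(v)\le\eta$ implies $f(h_1v)\le-\eta$. If $f(v)\le-2\eta$, this follows from the first inequality of (5.1). Otherwise $r(v)\ge8\eta$, and it follows from the second.

Choose $\Gamma\in\Phi$ with $f\le\eta$ on all the sets $\Gamma(s)A$. Then $f\le-\eta$ on all the sets $(h*\Gamma)(s)A$, contrary to the definition of $a$.

*Case 2: $a=b_0$.* Now $f\le0$ on $A$ and $f\ge0$ on $B$. Put

$$\beta(u)=\tfrac12d(u,B)-f(u).$$

Then $\beta\le0$ on $B$. For all $u,u'$,

$$\beta(u')-\beta(u)\ge\tfrac12\big[f(u)-f(u')-c(u,u')\big]\ge-c(u,u'). \tag{6.1}$$

For $k\ge0$, let $\delta_k=2^{-k}\delta$ and $\eta_k=\delta_k/30$. Apply Theorem 5.1 with $\eta_k$ and

$$r_k=\big(\delta_k-\max\{|f|,d(\cdot,B)\}\big)_+.$$

We obtain isotopies $h^k$ satisfying

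$$f(h^k_tu)\le f(u)+\eta_k,\qquad\beta(h^k_tu)\ge\beta(u)-\eta_k,\qquad d(u,h^k_tu)\le5\delta_k. \tag{6.2}$$

We claim that

$$f(u)\le\eta_k\quad\Longrightarrow\quad\beta(h^k_1u)\ge3\eta_k. \tag{6.3}$$

If $\beta(u)\ge4\eta_k$, this follows from (6.2). Otherwise $f(u)>-4\eta_k$ and $d(u,B)<10\eta_k$, so $r_k(u)\ge20\eta_k$. Then $f(u)-f(h^k_1u)\ge9\eta_k$. Since $\beta(u)\ge-\eta_k$, (6.1) gives (6.3).

We now join these isotopies. Let $h_0$ be the identity. As $t$ runs through the first and then the second half of $[2^{-k-1},2^{-k}]$, let $h_t$ run through

$$h^k_s\circ h^{k+1}_1\qquad\text{and then}\qquad h^k_1\circ h^{k+1}_{1-s},\qquad0\le s\le1.$$

This path leads from $h^{k+1}_1$ to $h^k_1$. Along it, $h_t$ and $h_t^{-1}$ move points a $d$-distance of at most $10\delta_k$. Both are therefore jointly continuous at $t=0$, and $h$ is an isotopy with bounded displacement.

Let $u\in A$. On the first half of the interval, (6.2) and (6.3) give $\beta(h_tu)\ge3\eta_{k+1}-\eta_k>0$. On the second half, $f(h^{k+1}_{1-s}u)\le\eta_k$, so $\beta(h_tu)>0$ by (6.3). Thus $h_tA$ misses $B$ for all $t>0$.

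Finally, choose $\Gamma\in\Phi$ with $f\le\eta_0$ on all the sets $\Gamma(s)A$. Since $h_1=h^0_1$, (6.3) shows that $h_1\Gamma(s)A$ misses $B$. So $h*\Gamma$ contradicts the assumption that $A$ links $B$. □

## 7. The remaining proofs

*Proof of Theorem 3.1.* If $\psi$ is replaced by $\theta\psi$ with $0<\theta<1$, the infimum in (3.1) is at least $\theta\kappa+(1-\theta)(b_0-a_0)$. This is positive for $\theta$ near $1$. Hence it suffices to obtain $m_G(u)\le\psi(\|u\|)$. Suppose that there is no such $u$ in the stated range of levels.

Choose an integer $N\ge8(a-b_0+\delta)/\delta$, and $\eta>0$ with $N\eta<\min\{\kappa,\delta/8\}$. Apply Theorem 5.1 to $f=G$ and

$$r=\big(\min\{G-b_0+\delta,\ a+\delta-G\}\big)_+.$$

Let $k_t$ be the $N$th iterate of $h_t$. Then $c(u,k_tu)<\kappa$, so $k_tA$ misses $B$.

Let $G(v)\le a+\delta/4$. The first $N$ iterates of $v$ under $h_1$ satisfy $G\le a+\delta/2$. As long as $G\ge b_0-\delta/2$, each step lowers $G$ by at least $\delta/8$. Once $G$ is below that level, the remaining steps raise it by at most $N\eta$. In either case $G(k_1v)<b_0$.

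Choose $\Gamma$ with $G\le a+\delta/4$ on all the sets $\Gamma(s)A$. Then $k*\Gamma$ contradicts linking. The last assertion of the theorem follows from Proposition 2.4, as in the proof of Theorem 2.3. □

It remains to prove Proposition 2.4. Since $\partial(-G_2)=-\partial G_2$, we need only estimate $|dG|$. We may assume that $\lambda=1$ and that $U$ is a ball. From here on all distances refer to the norm, and $D(u)$ is the distance from $u$ to $E\setminus U$.

For $x\in U$, the weak\* compact convex set $G_1'(x)+\partial G_2(x)$ misses the closed unit ball of $E^*$. Separating the two sets gives a unit vector $v_x\in E$ with $G_1'(x)v_x+G_2^\circ(x;v_x)<-1$, where $G_2^\circ$ is Clarke's directional derivative. Hence

$$G(y+tv_x)\le G(y)-t+o(\|y-x\|+t)\qquad\text{as }y\to x,\ t\downarrow0. \tag{7.1}$$

The error in (7.1) can exceed a short step $t$. We will therefore use $v_x$ only to complete motions whose total duration is comparable with the radius on which (7.1) is applied. Put

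$$e(u,v,t)=\max\{\|v-u\|-t,\ G(v)-G(u)+t\}.$$

Let $K$ be a compact metric space, and let $\gamma:K\to E$, $\tau:K\to[0,\infty)$ and $\eta:K\to(0,\infty)$ be continuous. A *$(\tau,\eta)$-descent* of $\gamma$ is a continuous map $H$ from $K_\tau=\{(z,t):z\in K,\ 0\le t\le\tau(z)\}$ to $E$ such that

$$H(z,0)=\gamma(z),\qquad e(\gamma(z),H(z,t),t)<\eta(z). \tag{7.2}$$

Since $e(u,w,s+t)\le e(u,v,s)+e(v,w,t)$, descents can be concatenated. Their durations and their errors then add.

**Lemma 7.1.** *If $K'\subset K$ is closed, every $(\tau,\eta)$-descent of $\gamma|_{K'}$ extends to a $(\chi\tau,\eta)$-descent of $\gamma$, for some continuous $\chi:K\to[0,1]$ equal to $1$ on $K'$.*

*Proof.* By Dugundji's extension theorem [9], the descent has a continuous extension $H:K_\tau\to E$ with $H(z,0)=\gamma(z)$. The set of $z$ for which (7.2) fails at some $t$ is compact and disjoint from $K'$. Let $\chi$ vanish on it. □

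**Lemma 7.2.** *Let $K$ be a compact subset of a finite simplicial complex. Let $\gamma:K\to U$ and $\tau$ be continuous, with $0\le\tau<D\circ\gamma$. Then $\gamma$ has a $(\tau,\eta)$-descent for every constant $\eta>0$.*

*Proof.* We use induction on the dimension $n$ of the complex, starting with the empty complex. Choose $\varepsilon\in(0,1)$ so that, on $K$,

$$(1+2\varepsilon)\tau+\varepsilon<D\circ\gamma,\qquad2\varepsilon(\tau+\varepsilon)<\eta. \tag{7.3}$$

By (7.1), for each $x\in U$ there is an $r_x\in(0,\varepsilon)$ with

$$G(y+tv_x)\le G(y)-t+\varepsilon r_x\qquad\text{if }\|y-x\|\le3r_x,\ 0\le t\le r_x. \tag{7.4}$$

The function $g(y)=\sup_{x\in U}(r_x-\|y-x\|)$ is continuous, and $0<g\le\varepsilon$ on $U$. The open sets

$$O_x=\{y\in U:r_x-\|y-x\|>g(y)/2\}$$

cover $U$.

*Step 1.* Let $C\subset K$ be compact and nonempty, and let $\beta:C\to U$ be continuous with $D\circ\beta>\varepsilon$. We show that $\beta$ has an $(\ell,2\varepsilon\ell)$-descent $J$, where $\ell$ is continuous and $\frac12g\circ\beta\le\ell\le\varepsilon$.

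Subdivide the complex so that, for each simplex $\Delta$ meeting $C$, the set $\beta(C\cap\Delta)$ lies in some $O_{x(\Delta)}$. Let $C'$ be the intersection of $C$ with the $(n-1)$-skeleton, and let $\eta'=\varepsilon\min_\Delta r_{x(\Delta)}$. By induction, $\beta|_{C'}$ has an $(\varepsilon,\eta')$-descent. Lemma 7.1 extends it to a $(\sigma,\eta')$-descent $H$ of $\beta$, with $0\le\sigma\le\varepsilon$ and $\sigma=\varepsilon$ on $C'$.

On $C'$, put $\ell=\varepsilon$ and $J=H$. For $z\in C\cap\Delta$, where $\Delta$ is an $n$-simplex and $x=x(\Delta)$, put $\ell(z)=\max\{\sigma(z),r_x\}$ and

$$J(z,t)=\begin{cases}H(z,t),&0\le t\le\sigma(z),\\ H(z,\sigma(z))+(t-\sigma(z))v_x,&\sigma(z)\le t\le\ell(z).\end{cases}$$

These definitions agree on $C'$, because $r_x<\varepsilon$. So $\ell$ and $J$ are continuous, and the bounds for $\ell$ are immediate. The second line adds something only when $\sigma(z)<r_x$. In that case

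$$\|H(z,\sigma(z))-x\|\le\sigma(z)+\eta'+r_x\le3r_x,$$

so (7.4) applies. The total error is less than $\eta'+\varepsilon r_x\le2\varepsilon\ell(z)$.

*Step 2.* Start with $C_0=K$, $\beta_0=\gamma$ and $s_0=0$. Suppose that $C_j$ is compact and nonempty, and that on $C_j$ we have

$$s_j\le\tau,\qquad e(\gamma,\beta_j,s_j)\le2\varepsilon s_j.$$

Then $D\circ\beta_j>\varepsilon$ by (7.3), and Step 1 provides $\ell_j$ and $J_j$. Set

$$s_{j+1}=s_j+\ell_j,\qquad C_{j+1}=\{z\in C_j:s_{j+1}(z)\le\tau(z)\},\qquad\beta_{j+1}(z)=J_j(z,\ell_j(z)).$$

The same two conditions hold on $C_{j+1}$.

If some $z$ belonged to every $C_j$, then $\sum_j\ell_j(z)$ would be finite. The points $\beta_j(z)$ would converge to a point $y$ with $D(y)\ge\varepsilon$, and we would have $g(y)\le2\lim_j\ell_j(z)=0$. This is impossible. By compactness, some $C_j$ is empty.

The formulas

$$H(z,t)=J_j(z,t-s_j(z)),\qquad z\in C_j,\quad s_j(z)\le t\le\min\{s_{j+1}(z),\tau(z)\},$$

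are compatible, and their domains form a finite closed cover of $K_\tau$. The resulting map is a descent with error less than $2\varepsilon(\tau+\varepsilon)<\eta$. □

The last step is the classical method of extension over the skeleta of a nerve.

*Proof of Proposition 2.4.* Fix $u_0\in U$, $0<\varepsilon<1/4$ and $0<\delta<D(u_0)/4$. Let $X$ be the open convex set $\{(u,t):\|u-u_0\|<\delta,\ 0<t<\delta\}$. Each $p\in X$ is the center of a ball in $X$, of radius $2R(p)$, any two points $(u,t)$, $(u',t')$ of which satisfy

$$\|u'-u\|+|G(u')-G(u)|+|t'-t|<\varepsilon t. \tag{7.5}$$

Take a locally finite partition of unity $\{\varphi_i\}$ on $X$, with $\varphi_i$ supported in the ball of radius $R(p_i)$ about a point $p_i$. Then (7.5) holds for every $(u,t)\in X$ and

$$(u',t')=\sum_i\varphi_i(u,t)\,p_i.$$

Indeed, among the indices occurring in the sum, choose $i$ with $R(p_i)$ largest. Both points lie in the ball of radius $2R(p_i)$ about $p_i$.

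Let $N$ be the nerve of the cover by the sets $\{\varphi_i>0\}$. Let $\pi:X\to N$ be the map with barycentric coordinates $\varphi_i$. Let $(\gamma,\tau):N\to X$ be affine on simplices and send the vertex $i$ to $p_i$. Thus $(\gamma,\tau)(\pi(u,t))=(u',t')$.

We construct compatible $(\tau,\varepsilon\tau)$-descents of $\gamma$ on the simplices of $N$, by induction on their dimension. Suppose that one is given on $\partial\Delta$. Lemma 7.1 extends it to a $(\chi\tau,\varepsilon\tau)$-descent on $\Delta$. By compactness, the error of this descent is less than $\varepsilon\tau-\eta$ for some constant $\eta>0$. Its endpoints lie within $3\delta$ of $u_0$, where $D>\delta>\tau$. So Lemma 7.2 allows us to continue it by a $((1-\chi)\tau,\eta)$-descent. Nothing is added over $\partial\Delta$, and the induction is complete.

Let $F(u,t)$ be the endpoint of the descent over $\pi(u,t)$. Since $\pi$ locally takes its values in a finite subcomplex, $F$ is continuous on $X$. By (7.2) and (7.5),

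$$\|F(u,t)-u\|\le(1+4\varepsilon)t,\qquad G(F(u,t))\le G(u)-(1-3\varepsilon)t.$$

The first inequality shows that $F(u,0)=u$ extends $F$ continuously. After rescaling $t$, we obtain

$$|dG|(u_0)\ge\frac{1-3\varepsilon}{1+4\varepsilon}.$$

Letting $\varepsilon\to0$ completes the proof. □
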